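\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb C}
\newcommand{\mc}{\mathcal}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\MOE}{H_{\min}}
\newcommand{\MOEa}{H_{\alpha,\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\osp}{\otimes_{\rm sp}}
\newcommand{\omax}{\otimes_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{Spatial additivity of the free-compression channel\\
and the entanglement cost of isotropic states}
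\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Haar-random counterexamples to additivity of Belinschi, Collins and Nechita and the
permutation counterexamples of Lovitz and Wu have a common infinite-dimensional limit, the
free-compression channel. Both pair a channel with its complex conjugate and use a
maximally entangled input.

We prove that on the spatial tensor product the free-compression channel is exactly
additive. This holds for all parameters and every partner with finite-dimensional output,
for the minimum output R\'enyi entropies of all orders $\alpha\geq1$ and for the Holevo
information. The violation in the limit is therefore due entirely to the difference between
the maximal and spatial tensor products. For fixed output dimension and fixed rational
dimension ratio, we deduce that any fixed number of independent Haar-random channels are
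asymptotically additive. With an arbitrary partner, a violation of fixed size needs an input
whose Schmidt rank is proportional to the input dimension of the random channel.

The main tool is a sharp lower bound on the entanglement of a pure state in terms of the
singlet fraction of one pair of subsystems. It also shows that the entanglement cost of
isotropic states equals their entanglement of formation in every dimension, and that the
optimal logarithmic Sobolev inequality for the depolarizing semigroup tensorizes.
\end{abstract}

\tableofcontents

\section{Introduction}

The minimum output entropy of a quantum channel $\Phi$ is
\[
  \MOE(\Phi)=\min_\rho H(\Phi(\rho)),\qquad H(\sigma)=-\Tr\sigma\log\sigma .
\]
Two channels used side by side satisfy
\begin{equation}\label{eq:sub}
  \MOE(\Phi\otimes\Psi)\leq\MOE(\Phi)+\MOE(\Psi),
\end{equation}
and the pair is called additive if equality holds. Shor~\cite{Shor} showed that additivity
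of all pairs is equivalent to additivity of the Holevo information and of the entanglement of
formation. Hastings~\cite{Hastings}, following the R\'enyi counterexamples of Hayden and
Winter~\cite{HW}, showed that it fails. By now there are constructive
counterexamples~\cite{SG}, unbounded gaps~\cite{Wang}, and an example whose registers fit in
five qubits~\cite{Fang}.

One of the best understood families is that of Belinschi, Collins and
Nechita~\cite{BCN12,BCN16}. Here $\Phi_N$ is given by a Haar-random subspace of relative
dimension $t$, the output dimension $k$ is fixed, and the environment grows. Lovitz and
Wu~\cite{LW} obtained the same behavior from random and deterministic permutations. Their
argument passes through the limiting object, the \emph{free-compression channel}
$\Phi_{k,t}$, whose input is a von Neumann algebra. For suitable $k$ and $t$,
\begin{equation}\label{eq:maxviolation}
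  \MOE(\Phi_{k,t}\omax\overline\Phi_{k,t})<2\MOE(\Phi_{k,t}).
\end{equation}
They point out that the input state behind \eqref{eq:maxviolation} exists on the maximal
tensor product of the input algebras, but not on the spatial one. They also ask for mechanisms
of nonadditivity other than the conjugate pair.

These two remarks lead to the same question. The spatial product $\osp$ describes the limit
of $\Phi_N\otimes\Psi$ when the partner $\Psi$ is chosen without knowledge of $\Phi_N$, for
example as an independent copy. So we ask:
\begin{center}
\emph{Can any partner make the free-compression channel nonadditive\\
on the spatial tensor product?}
\end{center}
Earlier work gives partial information. Collins and Nechita~\cite{CN} computed the output of
two independent channels on the maximally entangled input. Montanaro~\cite{Montanaro} and
Fukuda and Nechita~\cite{FN} bounded the entropy of all outputs of tensor powers, at the cost
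of a multiplicative loss. For the related free mixed-unitary channel, Collins and
Youn~\cite{CY} showed that the entropy per copy of spatial powers is $\log k-O(1/k)$. None of
these results identifies the minimum over all entangled inputs.

We show that the answer is no. The inequality behind this is finite-dimensional, and it also
applies to the entanglement of isotropic states.

\begin{theorem}[Main result, informal]\label{thm:main}
Fix $k\geq2$ and $t\in(0,1)$.
\begin{enumerate}
\item For every channel $\Psi$ with finite-dimensional output,
\[
  \MOE(\Phi_{k,t}\osp\Psi)=\MOE(\Phi_{k,t})+\MOE(\Psi).
\]
The same holds for all R\'enyi orders $\alpha\in[1,\infty]$ and for the Holevo information.
\item Let $t$ be rational, and let $\Phi_N$ be the Haar-random channel of
Section~\ref{sec:finite}, whose input dimension is proportional to $N$. If $\Psi_N$ is
independent of $\Phi_N$, has fixed output dimension, and has input dimension $e^{o(N)}$, then
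the gap in \eqref{eq:sub} tends to zero in probability. Moreover, for every $\eps>0$ there is
$\delta>0$ such that, with probability tending to one, no partner at all gives a gap larger
than $\eps$ on an input of Schmidt rank at most $\delta N$.
\item The entanglement of formation of an isotropic state on $\C^k\otimes\C^k$ is additive
with that of every finite-dimensional state. In particular, it equals the entanglement cost.
\end{enumerate}
\end{theorem}

The precise statements are Theorems~\ref{thm:spatial}, \ref{thm:independent},
\ref{thm:rank} and~\ref{thm:isotropic}. Theorem~\ref{thm:independent} also covers the random
permutation channels of~\cite{LW}, with partners of input dimension $o(N)$. The entanglement
of formation of isotropic states was computed by Terhal and Vollbrecht in 2000~\cite{TV}. To
our knowledge, their entanglement cost was not known for $k\geq3$. The case $k=2$ of part~3
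is covered by recent results on a qubit paired with an arbitrary system; see the account
in~\cite[Section~6.2]{Qubit}.

\subsection{Free compression and isotropic states}\label{subsec:link}

For $0\leq t\leq1-1/k$, put
\begin{equation}\label{eq:ab}
  a=\sqrt{\frac{1-t}{k}}+\sqrt{\frac{t(k-1)}{k}},\qquad
  b=\sqrt{\frac{1-t}{k}}-\sqrt{\frac{t}{k(k-1)}} .
\end{equation}
These numbers satisfy $a\geq b\geq0$ and
\begin{equation}\label{eq:abid}
  a^2+(k-1)b^2=1,\qquad a+(k-1)b=\sqrt{k(1-t)} .
\end{equation}
For $1-1/k\leq t\leq1$, put $a=1$ and $b=0$. With
$H_\alpha(\rho)=\frac1{1-\alpha}\log\Tr\rho^\alpha$, extended by continuity to
$\alpha=1,\infty$, define
\begin{equation}\label{eq:Hstar}
  \gamma_{k,t}:=\operatorname{diag}(a^2,b^2,\ldots,b^2),\qquad
  H_\alpha^*(k,t):=H_\alpha(\gamma_{k,t}),\qquad H^*:=H_1^* .
\end{equation}
As $t$ increases, $a$ moves monotonically from $k^{-1/2}$ to $1$. Hence $H_\alpha^*(k,t)$ is
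continuous and nonincreasing in $t$.

The function $H^*$ arises in two places. By~\cite{BCN16}, it is the minimum output entropy of
$\Phi_{k,t}$. By~\cite{TV}, it is the least entanglement of a pure state on
$\C^k\otimes\C^k$ with singlet fraction $1-t$, that is, with overlap $1-t$ with the
maximally entangled state $\psi_k^+$. The link is the description of the outputs used
in~\cite{LW}: they are the states whose fidelity with $I_k/k$ is at least $1-t$.

\subsection{Overview of the methods}

\paragraph{An operator form of the fidelity condition.}
The Hilbert space of the free product gives a dilation of $\Phi_{k,t}$ in which every input
vector has singlet fraction at least $1-t$ between the output and a fixed $k$-dimensional
factor of the environment. This is an operator inequality, so it survives a spatial tensor
product. Additivity then reduces to the following statement. If a pure state $\xi$ on
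$(\C^k\otimes\C^k)\otimes(\mc H_A\otimes\mc H_B)$ has singlet fraction $1-t$ on the first
pair, then its entanglement entropy satisfies
\begin{equation}\label{eq:key}
  E(\xi)\geq H^*(k,t)+E_F(\rho_{AB}),
\end{equation}
where $\rho_{AB}$ is the marginal on the second pair and $E_F$ is the entanglement of
formation.

\paragraph{A bound on second derivatives.}
We regard $\xi$ as a block matrix $X=(X_{ij})_{i,j\leq k}$, and we let
$x=(\|X_{ij}\|_p)_{i,j}$ be the matrix of Schatten norms of its blocks. A natural approach is
to compare $\|X\|_p$ with $\|x\|_p$. Such norm compression inequalities were studied by
King~\cite{King} and Audenaert~\cite{Audenaert}, but they fail for general block matrices.
We prove a substitute that holds for every $k$ and every $p>2$:
\begin{equation}\label{eq:introhess}
  \frac{d^2}{ds^2}\Big|_{s=0}\|X+sZ\|_p^p
  \leq p(p-1)\,\|x\|^{p-2}\sum_{i,j}\|Z_{ij}\|_p^2 .
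\end{equation}
Only the operator norm of $x$ appears. The proof dominates $|X|$ by a block-diagonal matrix
and applies the smoothness inequality of Ball, Carlen and Lieb~\cite{BCL} to each block of
$Z$. Second derivatives of trace functions were used by Gour and Friedland~\cite{GF} to
prove local additivity, and by Ricard and Xu~\cite{RX} to compare an operator with its
conditional expectation.

\paragraph{The choice of base point.}
Without the second pair, the extremal matrix in \eqref{eq:key} is $bI_k$ plus a matrix of rank
one. We therefore integrate \eqref{eq:introhess} along the segment from $bI_k\otimes Y$ to
$X$, where $Y$ is the normalized sum of the diagonal blocks. For the extremal matrix,
\eqref{eq:introhess} is an equality at every point of this segment. This is why the resulting
bound is sharp.

\subsection{Discussions and organization}

Several questions remain open.
\begin{itemize}
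\item \textbf{Identical copies in finite dimension.} Our results do not determine the
classical capacity of $\Phi_N$ at a fixed $N$. That problem involves arbitrarily many copies
of the same sample.
\item \textbf{The maximal tensor product.} We determine the spatial value exactly. On the
maximal tensor product we only use the known upper bound.
\item \textbf{The mixed-unitary model.} We do not treat the free limit of Hastings' original
channels.
\item \textbf{R\'enyi orders below one.} Our domination argument needs $p=2\alpha\geq2$.
\end{itemize}
Section~\ref{sec:prelim} collects the standard tools, and Section~\ref{sec:block} proves
\eqref{eq:introhess} and \eqref{eq:key}. Sections~\ref{sec:free}, \ref{sec:finite}
and~\ref{sec:iso} prove the three parts of Theorem~\ref{thm:main}. Sections~\ref{sec:block}
and~\ref{sec:iso} use no free probability.

\section{Preliminaries}\label{sec:prelim}

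Logarithms are natural. We write $\|\cdot\|_p$ for the Schatten norm, $\|\cdot\|$ for the
operator norm, $|X|=(X^*X)^{1/2}$, and $\lmax$ for the top of the spectrum. The set of
$k\times k$ density matrices is $\mc D_k$. We put $\phi_k^+=k^{-1/2}\sum_ie_i\otimes e_i$
and $\psi_k^+=\proj{\phi_k^+}$.

\subsection{Channels, output bodies, and entanglement}

\paragraph{Output bodies.}
As in~\cite{LW}, a channel $\Phi$ with output dimension $k$ is given by a unital completely
positive map $\Gamma:M_k\to\mc M$ into a von Neumann algebra $\mc M\subseteq\mc B(\mc H)$. It
sends a state $\omega$ on $\mc M$, normal or not, to the density matrix of
$\omega\circ\Gamma$. Its outputs form a compact convex set $\mc O_\Phi\subseteq\mc D_k$ with
support function $A\mapsto\lmax(\Gamma(A))$. This has two consequences. First, $\mc O_\Phi$
is the closed convex hull of the outputs of unit vectors from any dense subspace of $\mc H$.
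Second, by the minimax theorem,
\begin{equation}\label{eq:dist}
  \min_{\sigma\in\mc O_\Phi}\|\rho-\sigma\|_1
  =\max_{A=A^*,\ \|A\|\leq1}\bigl\{\Tr A\rho-\lmax(\Gamma(A))\bigr\},
  \qquad\rho\in\mc D_k .
\end{equation}

Put $\MOEa(\Phi)=\min_{\mc O_\Phi}H_\alpha$. For $\rho\in\mc O_\Phi$, let
$\widehat H_\Phi(\rho)$ be the minimum of $\sum_xq_xH(\rho_x)$ over finite convex
decompositions $\rho=\sum_xq_x\rho_x$ in $\mc O_\Phi$. This function is convex, and it is
lower semicontinuous by Carath\'eodory's theorem and compactness. The Holevo information is
\[
  \chi(\Phi)=\max_{\rho\in\mc O_\Phi}\bigl\{H(\rho)-\widehat H_\Phi(\rho)\bigr\}.
\]

\paragraph{Products.}
Let $\Psi$ be given by $\Lambda:M_r\to\mc N\subseteq\mc B(\mc K)$. The spatial product
$\Phi\osp\Psi$ is given by $\Gamma\otimes\Lambda$, with values in
$\mc M\mathbin{\overline\otimes}\mc N\subseteq\mc B(\mc H\otimes\mc K)$. The product
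$\Phi\omax\Psi$ is given by the same map with values in the maximal $C^*$-tensor product.
The two agree if one input algebra is finite-dimensional, and we then omit the subscript.
Both output bodies contain all products of outputs. The spatial classical capacity is
$C_{\rm sp}(\Phi)=\lim_n\frac1n\chi(\Phi\osp\cdots\osp\Phi)$, with $n$ factors.

\paragraph{Fidelity.}
Let $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. For a state $\omega$ on
$\C^k\otimes\C^D$, put
\[
  f(\omega):=\max_{\sigma\in\mc D_D}F\Bigl(\omega,\frac{I_k}{k}\otimes\sigma\Bigr).
\]
The function $\sqrt f$ is concave, because $\sqrt F$ is jointly concave. The
Cauchy--Schwarz and Powers--St{\o}rmer inequalities give
\begin{equation}\label{eq:fcont}
  \bigl|\sqrt{f(\omega)}-\sqrt{f(\omega')}\bigr|
  \leq\|\sqrt\omega-\sqrt{\omega'}\|_2\leq\|\omega-\omega'\|_1^{1/2}.
\end{equation}

\paragraph{Entanglement.}
We identify bipartite vectors with matrices. For $X\neq0$, put
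$E_\alpha(X)=H_\alpha(XX^*/\|X\|_2^2)$ and $E=E_1$. Then, for $1<\alpha<\infty$,
\begin{equation}\label{eq:normentropy}
  E_\alpha(X)=\frac{2\alpha}{1-\alpha}\log\frac{\|X\|_{2\alpha}}{\|X\|_2},
  \qquad
  \frac{d}{dp}\Big|_{p=2}\|X\|_p^2=-\frac12\|X\|_2^2\,E(X).
\end{equation}
The entanglement of formation $E_F(\rho)$ is the minimum of $\sum_x\|X_x\|_2^2E(X_x)$ over
decompositions $\rho=\sum_x\proj{X_x}$. Zero terms are omitted from such sums.

\subsection{The free-compression channel}\label{subsec:freecomp}

Let $\mc A_1=M_k$ with its normalized trace. Let $\mc A_2$ be a finite-dimensional
$C^*$-algebra with a faithful tracial state and a projection $P$ of trace $t$. One may take
$\mc A_2=\C^2$ or, for rational $t$, a matrix algebra as in~\cite{LW}. Write
$\mc H_i=L_2(\mc A_i)=\C1\oplus\mc H_i^\circ$. The reduced free product
$\mc A=\mc A_1*\mc A_2$ acts on
\[
  \mc H=\C\Omega\oplus\bigoplus_{n\geq1}\ \bigoplus_{i_1\neq i_2,\ldots,i_{n-1}\neq i_n}
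  \mc H_{i_1}^\circ\otimes\cdots\otimes\mc H_{i_n}^\circ
\]
in the following way~\cite{VDN}. Let $\mc H(i)$ be the sum of $\C\Omega$ and the summands
with $i_1\neq i$. Concatenation gives a unitary
\begin{equation}\label{eq:factor}
  \mc H\cong\mc H_i\otimes\mc H(i),
\end{equation}
under which the subspace $\mc H(i)\subseteq\mc H$ becomes $1\otimes\mc H(i)$. The algebra
$\mc A_i$ acts by left multiplication on the first factor.

The channel $\Phi_{k,t}$ is given by
\[
  \Gamma_{k,t}:M_k\to P\mc AP\subseteq\mc B(P\mc H),\qquad\Gamma_{k,t}(A)=PAP .
\]
The $C^*$-algebra generated by $M_k$ and $P$ depends only on $k$ and $t$. Hence so do the
output bodies of $\Phi_{k,t}$ and of its spatial products.

\begin{lemma}[The extremal output]\label{lem:attain}
The body $\mc O_{\Phi_{k,t}}$ is invariant under unitary conjugation and contains
$\gamma_{k,t}$.
\end{lemma}

\begin{proof}
This is contained in~\cite{BCN12,BCN16}; we recall the reason. For a unitary $U\in M_k$, the
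automorphism $\operatorname{Ad}U*\id$ of $\mc A$ fixes $P$, which gives invariance. The
projections $P$ and $\proj{e_1}$ are free, with traces $t$ and $1/k$. The spectrum of a pair
of free projections~\cite{VDN} gives $\|P\proj{e_1}P\|=a^2$. So some output has $(1,1)$
entry $a^2$. Its average over the unitaries that preserve $\C e_1$ is $\gamma_{k,t}$.
\end{proof}

\subsection{Derivatives of Schatten norms}

Fix $p>2$. For matrices $X,Z$ of the same size, the function $s\mapsto\|X+sZ\|_p^p$ is twice
continuously differentiable on $\mathbb R$. Its derivative at $0$ is
$p\operatorname{Re}\Tr(|X|^{p-2}X^*Z)$. If $X,Z$ are self-adjoint, and $X$ has orthonormal
eigenvectors $v_\mu$ with eigenvalues $\lambda_\mu$, the Daleckii--Krein
formula~\cite[Chapter~V]{Bhatia} reads
\begin{equation}\label{eq:DK}
  \frac{d^2}{ds^2}\Big|_{s=0}\|X+sZ\|_p^p
  =p(p-1)\sum_{\mu,\nu}|\langle v_\mu,Zv_\nu\rangle|^2
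  \int_0^1|u\lambda_\mu+(1-u)\lambda_\nu|^{p-2}\,du .
\end{equation}
We use the smoothness inequality of Ball, Carlen and Lieb~\cite{BCL} in the form
\begin{equation}\label{eq:BCL}
  \tfrac12\bigl(\|X+Z\|_p^2+\|X-Z\|_p^2\bigr)\leq\|X\|_p^2+(p-1)\|Z\|_p^2,
\end{equation}
valid for all matrices $X,Z$ of the same size. We also use the L\"owner--Heinz theorem:
$0\leq S\leq T$ implies $S^r\leq T^r$ for $0<r\leq1$.

\section{A sharp entropy inequality for block matrices}\label{sec:block}

Throughout this section $p>2$. The \emph{norm matrix} of a block matrix $X=(X_{ij})$ is
$x=(\|X_{ij}\|_p)$.

\subsection{Block-diagonal domination}

\begin{lemma}[Domination of the modulus]\label{lem:dom}
Let $X=(X_{ij})_{i,j\leq n}$ be a self-adjoint block matrix with norm matrix $x$. There are
positive semidefinite matrices $S_1,\ldots,S_n$ with $\|S_i\|_p\leq\|x\|$ such that
$S=\bigoplus_iS_i$ satisfies
\[
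  |X|\leq S\qquad\text{and}\qquad|X|^{p-2}\leq S^{p-2}.
\]
\end{lemma}

\begin{proof}
Let $\ell$ be the even integer with $p-2<\ell\leq p$, and put $B=X^\ell=|X|^\ell$. Since
$p/\ell\geq1$, the triangle and H\"older inequalities give
$\|B_{ij}\|_{p/\ell}\leq(x^\ell)_{ij}$. The matrix $x^\ell$ is symmetric and has nonnegative
entries. Joining the Perron vectors of its irreducible components gives a vector $v$ with
strictly positive entries such that $x^\ell v\leq\|x\|^\ell v$ entrywise. Define
\[
  T_i=\sum_j\frac{v_j}{v_i}\,|B_{ij}^*| .
\]
Then $\|T_i\|_{p/\ell}\leq\|x\|^\ell$. For a block vector $\eta=(\eta_i)$, the polar
decomposition of $B_{ij}$ gives
\begin{align*}
  |\langle\eta_i,B_{ij}\eta_j\rangle|
  &\leq\langle\eta_i,|B_{ij}^*|\eta_i\rangle^{1/2}\langle\eta_j,|B_{ij}|\eta_j\rangle^{1/2}\\
  &\leq\frac{v_j}{2v_i}\langle\eta_i,|B_{ij}^*|\eta_i\rangle
   +\frac{v_i}{2v_j}\langle\eta_j,|B_{ji}^*|\eta_j\rangle ,
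\end{align*}
where we used $B_{ij}=B_{ji}^*$. Summing over $i,j$ yields $|X|^\ell\leq\bigoplus_iT_i$. Put
$S_i=T_i^{1/\ell}$, and apply the L\"owner--Heinz theorem with exponents $1/\ell$ and
$(p-2)/\ell$.
\end{proof}

\subsection{The second-derivative bound}

Let $L_S$ and $R_T$ denote left and right multiplication on matrices with the
Hilbert--Schmidt inner product. For $S,T\geq0$, these are positive operators, and we set
\[
  \mc Q(S,T;Z)=\int_0^1\bigl\langle Z,\,(uL_S+(1-u)R_T)^{p-2}Z\bigr\rangle\,du .
\]
By \eqref{eq:DK}, self-adjoint matrices $X,Z$ satisfy
\begin{equation}\label{eq:HQ}
  \frac{d^2}{ds^2}\Big|_{s=0}\|X+sZ\|_p^p\leq p(p-1)\,\mc Q(|X|,|X|;Z),
\end{equation}
with equality if $X\geq0$.

\begin{lemma}[A single block]\label{lem:single}
If $S,T\geq0$ and $\|S\|_p,\|T\|_p\leq c$, then $\mc Q(S,T;Z)\leq c^{p-2}\|Z\|_p^2$ for every
matrix $Z$ of compatible size.
\end{lemma}

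\begin{proof}
Put
\[
  \Sigma=\begin{pmatrix}S&0\\0&T\end{pmatrix},\qquad
  W=\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix}.
\]
The matrices $\Sigma\pm sW$ are unitarily equivalent. Hence \eqref{eq:BCL} gives
\[
  \|\Sigma+sW\|_p^p\leq\bigl(\|\Sigma\|_p^2+(p-1)s^2\|W\|_p^2\bigr)^{p/2}.
\]
Both sides are even in $s$ and agree at $s=0$. Comparing second derivatives and using the
equality case of \eqref{eq:HQ}, we obtain
\[
  2\mc Q(S,T;Z)=\mc Q(\Sigma,\Sigma;W)\leq\|\Sigma\|_p^{p-2}\|W\|_p^2
  \leq(2^{1/p}c)^{p-2}\,2^{2/p}\|Z\|_p^2=2c^{p-2}\|Z\|_p^2 .\qedhere
\]
\end{proof}

\begin{proposition}[Compression of the second derivative]\label{prop:hess}
Let $X,Z$ be $k\times k$ block matrices of the same shape, and let $x$ be the norm matrix of
$X$. Then
\[
  \frac{d^2}{ds^2}\Big|_{s=0}\|X+sZ\|_p^p
  \leq p(p-1)\,\|x\|^{p-2}\sum_{i,j}\|Z_{ij}\|_p^2 .
\]
\end{proposition}

\begin{proof}
Replace $X$ by the $2k\times2k$ block matrix
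$\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$, and do the same for $Z$. This
leaves $\|x\|$ unchanged and doubles both sides. We may therefore assume that $X,Z$ are
self-adjoint. Take $S=\bigoplus_iS_i$ from Lemma~\ref{lem:dom}.

Suppose first that $p\leq3$. We have
$uL_{|X|}+(1-u)R_{|X|}\leq uL_S+(1-u)R_S$, and the operator on the right acts separately on
each block. The L\"owner--Heinz theorem and Lemma~\ref{lem:single} give
\[
  \mc Q(|X|,|X|;Z)\leq\mc Q(S,S;Z)=\sum_{i,j}\mc Q(S_i,S_j;Z_{ij})
  \leq\|x\|^{p-2}\sum_{i,j}\|Z_{ij}\|_p^2 .
\]
If $p>3$, we use convexity of $\lambda\mapsto\lambda^{p-2}$ in an eigenbasis of $|X|$, and
then H\"older's inequality:
\[
  \mc Q(|X|,|X|;Z)\leq\Tr(|X|^{p-2}Z^2)\leq\sum_{i,j}\Tr(S_i^{p-2}Z_{ij}Z_{ij}^*)
  \leq\|x\|^{p-2}\sum_{i,j}\|Z_{ij}\|_p^2 .
\]
In both cases \eqref{eq:HQ} completes the proof.
\end{proof}

\subsection{Entanglement from the singlet fraction}

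Let $\mc H_A,\mc H_B$ be finite-dimensional. On
$(\C^k\otimes\C^k)\otimes(\mc H_A\otimes\mc H_B)$, one party holds the first factor $\C^k$
together with $\mc H_A$, and the other party holds the rest.

\begin{theorem}[Singlet fraction and entanglement]\label{thm:key}
Let $t\in[0,1]$, and let $\xi\in(\C^k\otimes\C^k)\otimes(\mc H_A\otimes\mc H_B)$ be a unit
vector with $\langle\xi,(\psi_k^+\otimes I)\xi\rangle\geq1-t$. Let $\rho_{AB}$ be its
marginal on $\mc H_A\otimes\mc H_B$, with support $\mc W$. Then
\begin{align}
  E(\xi)&\geq H^*(k,t)+E_F(\rho_{AB}),\label{eq:keyvN}\\
  E_\alpha(\xi)&\geq H_\alpha^*(k,t)+\min_{0\neq\eta\in\mc W}E_\alpha(\eta),
  \qquad1\leq\alpha\leq\infty .\label{eq:keyRenyi}
\end{align}
\end{theorem}

Equality holds when $\xi$ is the product of $\sqrt{\gamma_{k,t}}$, regarded as a vector in
$\C^k\otimes\C^k$, with any unit vector.

\begin{proof}
Since $H_\alpha^*$ is nonincreasing in $t$, we may assume that the singlet fraction equals
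$1-t$. Write $\xi=\sum_{i,j}e_i\otimes e_j\otimes X_{ij}$. The matrix of $\xi$ across the cut
is $X=(X_{ij})$, and
\[
  \rho_{AB}=\sum_{i,j}\proj{X_{ij}},\qquad
  \mc W=\operatorname{span}\{X_{ij}\},\qquad
  \Bigl\|\sum_iX_{ii}\Bigr\|_2^2=k(1-t).
\]

\emph{The decomposition.} Take $a,b$ as in Section~\ref{subsec:link}. If $t<1-1/k$, put
$Y=\sum_iX_{ii}/\sqrt{k(1-t)}$ and $Z=X-bI_k\otimes Y$. Then $\|Y\|_2=1$, and
\eqref{eq:abid} gives
\begin{equation}\label{eq:Zid}
  \sum_iZ_{ii}=(a-b)Y,\qquad\|Z\|_2^2=1-2b\sqrt{k(1-t)}+kb^2=(a-b)^2 .
\end{equation}
Expanding $X_{ij}=Z_{ij}+b\delta_{ij}Y$, we find
\begin{equation}\label{eq:ensemble}
  \rho_{AB}=w\proj{Y}+\sum_{i,j}\proj{Z_{ij}},\qquad w=kb^2+2b(a-b)\geq0 .
\end{equation}
If $t\geq1-1/k$, then $a=1$ and $b=0$. We then put $Z=X$ and let $Y$ be any unit vector in
$\mc W$. The identity $\|Z\|_2=a-b$ and \eqref{eq:ensemble} still hold. The first identity
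in \eqref{eq:Zid} will only be used after multiplication by $b^{p-1}$.

\emph{The norm estimate.} Put
\[
  y_p=\|Y\|_p,\qquad z_p=\Bigl(\sum_{i,j}\|Z_{ij}\|_p^2\Bigr)^{1/2},\qquad
  \varphi(s)=\|bI_k\otimes Y+sZ\|_p^p .
\]
Then $\varphi(0)=kb^py_p^p$, and $\varphi'(0)=pb^{p-1}(a-b)y_p^p$ by \eqref{eq:Zid}. For
$s\geq0$, the norm matrix of $bI_k\otimes Y+sZ$ is bounded entrywise by
$by_pI_k+s(\|Z_{ij}\|_p)_{i,j}$. Its operator norm is thus at most $by_p+sz_p$. By
Proposition~\ref{prop:hess},
\[
  \varphi''(s)\leq p(p-1)(by_p+sz_p)^{p-2}z_p^2 .
\]
Taylor's formula on $[0,1]$ now gives
\begin{equation}\label{eq:G}
  \|X\|_p^p\leq G(p,y_p,z_p),
\end{equation}
where
\begin{align*}
  G(p,y,z)&=\bigl(kb^p+pb^{p-1}(a-b)\bigr)y^p+p(p-1)z^2\int_0^1(1-s)(by+sz)^{p-2}\,ds\\
  &=\bigl(kb^p+pb^{p-1}(a-b)\bigr)y^p+(by+z)^p-(by)^p-p(by)^{p-1}z .
\end{align*}
The first expression shows that $G$ is nondecreasing in $y,z\geq0$ and homogeneous of degree
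$p$ in $(y,z)$. The second shows that
\begin{equation}\label{eq:Gvalues}
  G(p,1,a-b)=a^p+(k-1)b^p,\qquad G(2,y,z)=wy^2+z^2 .
\end{equation}

\emph{R\'enyi entropies.} Let $p=2\alpha\in(2,\infty)$ and
$\nu=\max_{0\neq\eta\in\mc W}\|\eta\|_p/\|\eta\|_2$. Since $Y$ and all $Z_{ij}$ lie in
$\mc W$, we have $y_p\leq\nu$ and $z_p\leq\nu(a-b)$. Hence
\[
  \|X\|_p^p\leq\nu^p\bigl(a^p+(k-1)b^p\bigr).
\]
By \eqref{eq:normentropy}, this is \eqref{eq:keyRenyi}. The orders $1$ and $\infty$ follow by
continuity.

\emph{Von Neumann entropy.} If $a=b$, then $Z=0$ and \eqref{eq:keyvN} is an equality.
Otherwise $G$ is smooth near $(2,1,a-b)$. Both sides of \eqref{eq:G} equal $1$ at $p=2$, so
their right derivatives at $p=2$ satisfy the same inequality. By \eqref{eq:normentropy} and
\eqref{eq:Gvalues}, it reads
\[
  -\tfrac12E(X)\leq-\tfrac12H^*(k,t)-\tfrac12wE(Y)
  -\tfrac12\sum_{i,j}\|Z_{ij}\|_2^2E(Z_{ij}).
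\]
Since \eqref{eq:ensemble} is a pure-state decomposition of $\rho_{AB}$, this proves
\eqref{eq:keyvN}.
\end{proof}

\begin{corollary}[Channel form]\label{cor:channel}
Let $\omega$ be a state on $\C^k\otimes\C^D$ with $f(\omega)\geq1-t$, and let
$\Psi:M_D\to M_r$ be a channel. Put $\rho=(\id_k\otimes\Psi)(\omega)$, and let $\rho_2$ be
its second marginal. Then, for $1\leq\alpha\leq\infty$,
\begin{equation}\label{eq:channel}
  H_\alpha(\rho)\geq H_\alpha^*(k,t)+\MOEa(\Psi),\qquad
  H(\rho)\geq H^*(k,t)+\widehat H_\Psi(\rho_2).
\end{equation}
\end{corollary}

\begin{proof}
Choose $\sigma$ attaining $f(\omega)$, and purify $I_k/k\otimes\sigma$ by
$\phi_k^+\otimes\eta$ with $\eta\in\C^D\otimes\C^D$. By Uhlmann's theorem, $\omega$ has a
purification in the same space whose squared overlap with $\phi_k^+\otimes\eta$ is at least
$1-t$. Its singlet fraction is then at least $1-t$. Apply a Stinespring isometry
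$\C^D\to\C^r\otimes\mc E$ of $\Psi$ to the first copy of $\C^D$. The resulting vector
purifies $\rho$ and satisfies the hypothesis of Theorem~\ref{thm:key}, with $\mc H_A=\C^r$
and $\mc H_B=\mc E\otimes\C^D$. Every unit vector in $\mc W$ has its $\mc H_A$-marginal in
$\mc O_\Psi$. Hence the minimum in \eqref{eq:keyRenyi} is at least $\MOEa(\Psi)$, and
$E_F(\rho_{AB})\geq\widehat H_\Psi(\rho_2)$.
\end{proof}

\section{Additivity of the free-compression channel}\label{sec:free}

\subsection{The fidelity bound with a reference system}

\begin{proposition}[Fidelity with a reference system]\label{prop:fid}
For every $D\geq1$, every output $\omega$ of $\Phi_{k,t}\otimes\id_D$ satisfies
$f(\omega)\geq1-t$.
\end{proposition}

\begin{proof}
Let $\Pi_i$ be the projection of $\mc H$ onto $\mc H(i)$. Every summand of $\mc H$ lies in
$\mc H(1)$ or in $\mc H(2)$, so $\Pi_1+\Pi_2\geq I$. In the factorization \eqref{eq:factor}
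with $i=2$, we have $\Pi_2=\proj{1}\otimes I$ and $P\Pi_2P=\proj{P}\otimes I$. The vector
$P\in L_2(\mc A_2)$ has squared norm $t$, so $P\Pi_2P\leq tP$. Therefore
\begin{equation}\label{eq:operatorfid}
  P\Pi_1P\geq(1-t)P .
\end{equation}
Now take $i=1$ and identify $L_2(M_k)$ with $\C^k\otimes\C^k$, so that $1$ becomes
$\phi_k^+$. Then $\mc H\cong\C^k\otimes\C^k\otimes\mc H(1)$, the algebra $M_k$ acts on the
first factor, and $\Pi_1=\psi_k^+\otimes I$.

Let $\xi\in P\mc H\otimes\C^D$ be a unit vector. Its output $\omega$ is its marginal on the
first factor and $\C^D$. Let $\xi'$ be the normalization of $(\Pi_1\otimes I_D)\xi$. By
\eqref{eq:operatorfid}, $|\langle\xi,\xi'\rangle|^2\geq1-t$. The corresponding marginal of
$\xi'$ has the form $I_k/k\otimes\sigma$. Fidelity does not decrease under partial traces, so
$f(\omega)\geq1-t$. Since $\sqrt f$ is concave and continuous, the bound extends to the
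closed convex hull of these outputs.
\end{proof}

\subsection{Spatial additivity and the classical capacity}

\begin{theorem}[Spatial additivity]\label{thm:spatial}
Let $k\geq2$, $t\in(0,1)$ and $1\leq\alpha\leq\infty$. Then
$\MOEa(\Phi_{k,t})=H_\alpha^*(k,t)$ and $\chi(\Phi_{k,t})=\log k-H^*(k,t)$. For every channel
$\Psi$ with finite-dimensional output,
\begin{align*}
  \MOEa(\Phi_{k,t}\osp\Psi)&=\MOEa(\Phi_{k,t})+\MOEa(\Psi),\\
  \chi(\Phi_{k,t}\osp\Psi)&=\chi(\Phi_{k,t})+\chi(\Psi).
\end{align*}
In particular, $C_{\rm sp}(\Phi_{k,t})=\log k-H^*(k,t)$.
\end{theorem}

\begin{proof}
Let $\Psi$ be given by $\Lambda:M_r\to\mc B(\mc K)$. We claim that every output $\rho$ of
$\Phi_{k,t}\osp\Psi$ satisfies \eqref{eq:channel}. Consider first a unit vector in
$P\mc H\otimes\mc S$, where $\mc S\subseteq\mc K$ is finite-dimensional. Compressing
$\Lambda$ to $\mc S$ defines a channel $\Psi_{\mc S}$ with
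$\mc O_{\Psi_{\mc S}}\subseteq\mc O_\Psi$. The output of the vector is
$(\id_k\otimes\Psi_{\mc S})(\omega)$ for an output $\omega$ of
$\Phi_{k,t}\otimes\id_{\mc S}$. It satisfies \eqref{eq:channel} by
Proposition~\ref{prop:fid} and Corollary~\ref{cor:channel}. Such vectors are dense. Each
inequality in \eqref{eq:channel} defines a closed convex subset of the output body, because
Schatten norms are convex, $H$ is concave, and $\widehat H_\Psi$ is convex and lower
semicontinuous. This proves the claim.

The first inequality in \eqref{eq:channel} is attained by the product of $\gamma_{k,t}$ with
an optimal output of $\Psi$; see Lemma~\ref{lem:attain}. The right side of the second
inequality is convex in $\rho$, so it also bounds $\widehat H_{\Phi_{k,t}\osp\Psi}(\rho)$
from below. Together with $H(\rho)\leq\log k+H(\rho_2)$, this gives
\[
  \chi(\Phi_{k,t}\osp\Psi)\leq\log k-H^*(k,t)+\chi(\Psi).
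\]
Equality is attained by the product of an optimal ensemble for $\Psi$ with the uniform
ensemble of the $k$ cyclic shifts of $\gamma_{k,t}$. Taking $\Psi$ trivial gives the
one-copy values, and induction gives the capacity.
\end{proof}

On the maximal tensor product, the conjugate pair has the additional output
$\rho_{k,t}=t\psi_k^++(1-t)I_{k^2}/k^2$~\cite{LW}. The quantity
$\Delta_{k,t}=2H^*(k,t)-H(\rho_{k,t})$ is positive for $k=183$ and suitable $t$, and it comes
arbitrarily close to $\log2$ for large $k$~\cite{BCN16}.

\begin{corollary}[The two tensor products]\label{cor:minmax}
For all $k\geq2$ and $t\in(0,1)$,
\begin{align*}
  \MOE(\Phi_{k,t}\osp\overline\Phi_{k,t})&=2H^*(k,t)
  \geq\MOE(\Phi_{k,t}\omax\overline\Phi_{k,t})+\Delta_{k,t},\\
  C_{\rm sp}(\Phi_{k,t}\osp\overline\Phi_{k,t})&=2C_{\rm sp}(\Phi_{k,t})
  \leq\chi(\Phi_{k,t}\omax\overline\Phi_{k,t})-\Delta_{k,t}.
\end{align*}
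\end{corollary}

\begin{proof}
The conjugate of $\Phi_{k,t}$ is a free-compression channel with the same parameters, so the
equalities follow from Theorem~\ref{thm:spatial}. The output $\rho_{k,t}$ gives the first
inequality. The automorphisms in Lemma~\ref{lem:attain} extend to the maximal tensor product.
Thus all conjugates of $\rho_{k,t}$ by Weyl unitaries on the first factor are outputs. Their
average is $I_{k^2}/k^2$, which gives the second inequality.
\end{proof}

\section{Finite-dimensional random channels}\label{sec:finite}

Fix $k\geq2$ and $t=q/m$ with $1\leq q<m$. We consider two sequences of channels $\Phi_N$,
with Heisenberg maps $\Gamma_N$.

In the \emph{Haar model}, $\Gamma_N(A)=V_N^*(A\otimes I)V_N$ for a Haar-random isometry
$V_N:\C^{kqN}\to\C^k\otimes\C^{mN}$.

The \emph{permutation model} is the channel of~\cite[Section~3]{LW}, built from $k^2m^2$
independent uniform permutations of $N$ points. We need only the following description of it
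\cite[Sections~3.2 and~4.1]{LW}. Every tuple $W$ of $k^2m^2$ unitaries defines a unital
completely positive map $\Gamma_W$ on $M_k$, and $\Gamma_W(A)$ is a polynomial of degree two
in $W,W^*$ with matrix coefficients of fixed size. The permutation matrices, restricted to
the orthogonal complement of the constant vector, give $\Gamma_N$. The regular
representation of the free group gives a copy of $\Gamma_{k,t}$.

In both models $\mc O_{\Phi_N}$ converges to $\mc O_{\Phi_{k,t}}$ in Hausdorff distance, in
probability; see~\cite{BCN12,CFN} and~\cite[Section~4.2]{LW}. Hence
\begin{equation}\label{eq:onecopy}
  \MOEa(\Phi_N)\longrightarrow H_\alpha^*(k,t)\qquad\text{in probability}.
\end{equation}

\subsection{Spectral edges with growing coefficients}

For self-adjoint $B\in M_k\otimes M_D$, put
\[
  \lambda(B)=\lmax\bigl((\Gamma_{k,t}\otimes\id_D)(B)\bigr),\qquad
  T_B=(\Gamma_N\otimes\id_D)(B)-\lambda(B)I .
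\]
We use two known estimates. In each, the number of variables, a bound on the degree, and
$\eps>0$ are fixed. The estimate is uniform over polynomials $\mathfrak P$ with coefficients
in $M_D$.
\begin{itemize}
\item \emph{GUE matrices}~\cite{CGVvH}. Let $\boldsymbol G_N$ be independent normalized
$N\times N$ GUE matrices, and let $\boldsymbol s$ be a free semicircular family. There is
$c>0$ such that, for large $N$ and all $D\leq e^{cN}$,
\begin{equation}\label{eq:GUE}
  \Pr\{\|\mathfrak P(\boldsymbol G_N)\|>(1+\eps)\|\mathfrak P(\boldsymbol s)\|\}\leq e^{-cN}.
\end{equation}
\item \emph{Permutations}~\cite{CGVTvH}, in the form given in~\cite[Section~4.3]{LW}. Let
$\boldsymbol U_N$ be independent uniform permutation matrices, restricted as above, and let
$\boldsymbol u$ be the regular generators of the free group. There is $C$ such that, if
$0\leq\mathfrak P(W)\leq2$ for every unitary tuple $W$, then
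\begin{equation}\label{eq:perm}
  \Pr\{\|\mathfrak P(\boldsymbol U_N)\|>\|\mathfrak P(\boldsymbol u)\|+\eps\}\leq CD/N .
\end{equation}
\end{itemize}
We call a sequence $D_N$ \emph{admissible} if $\log D_N=o(N)$ in the Haar model, and if
$D_N=o(N)$ in the permutation model.

\begin{lemma}[Upper edge]\label{lem:edge}
Let $D_N$ be admissible and $\eps>0$. Then $\Pr\{\lmax(T_B)>\eps\}\to0$, uniformly over
$D\leq D_N$ and deterministic self-adjoint contractions $B\in M_k\otimes M_D$.
\end{lemma}

\begin{proof}
For permutations, apply \eqref{eq:perm} to $I+(\Gamma_W\otimes\id_D)(B)$.

For the Haar model, write $V_N=G(G^*G)^{-1/2}$, where $G$ is a $kmN\times kqN$ matrix of
independent complex Gaussians of variance $1/(kmN)$. The $N\times N$ blocks of $G$ are linear
combinations of a fixed number of independent GUE matrices. Replace these by free
semicirculars, and call the result $G_\infty$. By the standard theory of circular
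systems~\cite{VDN}, $\kappa\leq G_\infty^*G_\infty\leq4$ with $\kappa=(1-\sqrt t)^2$, and the
range projection of $G_\infty$ has trace $t$ and is free from $M_k$.

Applying \eqref{eq:GUE} to $4-G^*G$ shows that $G^*G\geq\kappa/2$ with probability tending to
one. We suppress identity factors from the notation. The definition of $\lambda(B)$ gives
\[
  0\leq8+G_\infty^*(B-\lambda(B))G_\infty\leq8 .
\]
This is a polynomial of degree two with coefficients of size $kqD$. By \eqref{eq:GUE},
$G^*(B-\lambda(B))G\leq\eps\kappa/2$ with probability tending to one, uniformly in $B$.
Multiplying by $(G^*G)^{-1/2}$ on both sides gives $T_B\leq\eps$.
\end{proof}

\subsection{Independent partners}

\begin{theorem}[Independent partners]\label{thm:independent}
Let $\Phi_N$ be either model, let $D_N$ be admissible for it, and let
$1\leq\alpha\leq\infty$. Let $\Psi_N:M_{D_N}\to M_r$ be channels independent of $\Phi_N$,
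with $r$ fixed. Then, in probability,
\[
  \MOEa(\Phi_N)+\MOEa(\Psi_N)-\MOEa(\Phi_N\otimes\Psi_N)\longrightarrow0 .
\]
In particular, for fixed $n$, independent copies of the Haar model satisfy
\[
  \MOEa\bigl(\Phi_N^{(1)}\otimes\cdots\otimes\Phi_N^{(n)}\bigr)
  \longrightarrow nH_\alpha^*(k,t)\qquad\text{in probability}.
\]
\end{theorem}

\begin{proof}
Condition on $\Psi_N$, and let $\Lambda_N$ be its Heisenberg map. Fix a finite $\eps$-net of
the self-adjoint contractions in $M_k\otimes M_r$. Apply Lemma~\ref{lem:edge} to
$B=(\id_k\otimes\Lambda_N)(A)$ for each $A$ in the net. Support functions of output bodies
are $1$-Lipschitz. So with probability tending to one,
\[
  \lmax\bigl((\Gamma_N\otimes\Lambda_N)(A)\bigr)
  \leq\lmax\bigl((\Gamma_{k,t}\otimes\Lambda_N)(A)\bigr)+3\eps
\]
for all self-adjoint contractions $A$. By \eqref{eq:dist}, every output of
$\Phi_N\otimes\Psi_N$ is then within $3\eps$ in trace norm of an output of
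$\Phi_{k,t}\otimes\Psi_N$. By Theorem~\ref{thm:spatial}, the latter has entropy at least
$H_\alpha^*(k,t)+\MOEa(\Psi_N)$. Since $H_\alpha$ is uniformly continuous on $\mc D_{kr}$ and
$\eps$ is arbitrary, \eqref{eq:onecopy} bounds the gap from above by a quantity tending to
zero. Product inputs show that the gap is nonnegative.

The last assertion follows by induction on $n$. The product of the other copies has fixed
output dimension, and its input dimension is polynomial in $N$.
\end{proof}

\subsection{Arbitrary partners and inputs of small Schmidt rank}

We now allow the partner to depend on $\Phi_N$ and to have any dimensions. When
$\Delta_{k,t}>0$, the conjugate partner violates additivity on an input of Schmidt rank
$kqN$. The next theorem shows that this order of magnitude is necessary.

\begin{theorem}[A violation needs proportional Schmidt rank]\label{thm:rank}
Let $\Phi_N$ be the Haar model, $1\leq\alpha\leq\infty$ and $\eps>0$. There is $\delta>0$
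such that the following holds with probability tending to one. For every finite-dimensional
channel $\Psi$ and every unit vector $\xi$ of Schmidt rank at most $\delta N$ across the two
inputs,
\[
  H_\alpha\bigl((\Phi_N\otimes\Psi)(\proj\xi)\bigr)\geq\MOEa(\Phi_N)+\MOEa(\Psi)-\eps .
\]
\end{theorem}

We first make Lemma~\ref{lem:edge} simultaneous in $B$. Concentration handles vectors with
nearly flat Schmidt spectrum. A general vector is cut into pieces along its ordered Schmidt
coefficients, a device familiar from compressed sensing~\cite{Candes}.

\begin{lemma}[All coefficients at once]\label{lem:uniform}
In the Haar model, for every $\eps>0$ there is $\delta>0$ such that, with probability tending
to one, $T_B\leq\eps$ for all $D\leq\delta N$ and all self-adjoint contractions
$B\in M_k\otimes M_D$.
\end{lemma}

\begin{proof}
Choose $\eta\in(0,1)$ and an integer $L\geq2$ such that
$4\eta+4k/\sqrt{L-1}+4\sqrt{2/L}\leq\eps$. Put $K=L^L$. Note that $\|T_B\|\leq2$.

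\emph{Flat vectors.} For $n\leq N$ and a self-adjoint contraction $B\in M_k\otimes M_n$, let
$g_B$ be the maximum of $\langle\xi,T_B\xi\rangle$ over the unit vectors
$\xi\in\C^{kqN}\otimes\C^n$ whose squared Schmidt coefficients are all at most $K/n$. These
vectors satisfy
\[
  \|((V-V')\otimes I)\xi\|\leq\sqrt{K/n}\,\|V-V'\|_2 .
\]
Hence $g_B$ is a $2\sqrt{K/n}$-Lipschitz function of $V_N$. By Lemma~\ref{lem:edge},
$\mathbb Eg_B\leq\eta$ for large $N$, uniformly in $n$ and $B$. A $\theta$-Lipschitz function
of a Haar unitary in dimension $d$ exceeds its mean by $\eta$ with probability at most
$e^{-cd\eta^2/\theta^2}$, for a universal $c>0$~\cite{MM}. Thus
\[
  \Pr\{g_B>2\eta\}\leq e^{-cNn\eta^2/(4K)} .
\]
The function $g_B$ is $2$-Lipschitz in $B$ for the operator norm, and the self-adjoint
contractions have an $\eta$-net of size at most $(3/\eta)^{k^2n^2}$. For small enough
$\delta\in(0,1)$,
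\[
  \sum_{1\leq n\leq\delta N}(3/\eta)^{k^2n^2}e^{-cNn\eta^2/(4K)}\longrightarrow0 .
\]
We may therefore assume that $g_B\leq4\eta$ for all $n\leq\delta N$ and all $B$.

Call a vector $\zeta$ of Schmidt rank $n$ \emph{flat} if its squared Schmidt coefficients are
at most $K\|\zeta\|^2/n$. Compressing $B\in M_k\otimes M_D$ to a subspace of $\C^D$ does not
increase $\lambda(B)$. Hence, for $D\leq\delta N$,
\begin{equation}\label{eq:flat}
  \langle\zeta,T_B\zeta\rangle\leq4\eta\|\zeta\|^2
  \qquad\text{for every flat }\zeta\in\C^{kqN}\otimes\C^D .
\end{equation}

\emph{General vectors.} Let $\xi\in\C^{kqN}\otimes\C^D$ be a unit vector with squared Schmidt
coefficients $\mu_1\geq\mu_2\geq\cdots$, padded with zeros. For $j\geq0$, let $\xi_j$ be the
part of its Schmidt decomposition with indices in $[L^j,L^{j+1})$. Monotonicity gives
\begin{equation}\label{eq:shell}
  \mu_{L^j}\leq\frac{\|\xi_{j-1}\|^2}{L^{j-1}(L-1)},\qquad j\geq1 .
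\end{equation}
The operator $T_B=(\Gamma_N\otimes\id_D)(B-\lambda(B)I)$ is a sum of $k^2$ product operators.
So $T_B\xi_j$ has Schmidt rank at most $k^2L^{j+1}$, and its Schmidt coefficients sum to at
most $2kL^{(j+1)/2}\|\xi_j\|$. Let $\zeta$ be a sum of distinct pieces $\xi_i$ with
$i\geq j+2$. Duality of the trace and operator norms and \eqref{eq:shell} give
\begin{equation}\label{eq:cross}
  |\langle\zeta,T_B\xi_j\rangle|
  \leq\sqrt{\mu_{L^{j+2}}}\cdot2kL^{(j+1)/2}\|\xi_j\|
  \leq\frac{2k}{\sqrt{L-1}}\,\|\xi_j\|\,\|\xi_{j+1}\| .
\end{equation}

Choose a residue class modulo $L$ whose pieces have total squared norm at most $1/L$, and
delete these pieces. The others form runs of at most $L-1$ consecutive pieces. Delete also
each run whose sum has smaller norm than the deleted piece just before it. The remaining
vector $\xi'$ satisfies $\|\xi-\xi'\|^2\leq2/L$.

The sum $\zeta$ of any remaining nonzero run is flat. If the run starts at $0$, this holds
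because its Schmidt rank is at most $K$. If it starts at $j\geq1$, its rank is at most
$L^{j+L-1}$, and \eqref{eq:shell} bounds its squared coefficients by $L^{1-j}\|\zeta\|^2$.
We apply \eqref{eq:flat} within runs and \eqref{eq:cross} between runs. Since
$\sum_j\|\xi_j\|\|\xi_{j+1}\|\leq1$, we obtain
\[
  \langle\xi,T_B\xi\rangle\leq\langle\xi',T_B\xi'\rangle+4\sqrt{2/L}
  \leq4\eta+\frac{4k}{\sqrt{L-1}}+4\sqrt{2/L}\leq\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Choose $t'\in(t,1)$ with $H_\alpha^*(k,t')\geq H_\alpha^*(k,t)-\eps/2$. Apply
Lemma~\ref{lem:uniform} with tolerance $\eps'=(\sqrt{1-t}-\sqrt{1-t'})^2$. Restricting
$\Psi$ to the support of the marginal of $\xi$ cannot decrease $\MOEa(\Psi)$. We may thus
assume that $\Psi$ has input dimension $D\leq\delta N$.

By \eqref{eq:dist}, the state $\omega=(\Phi_N\otimes\id_D)(\proj\xi)$ is within $\eps'$ in
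trace norm of an output of $\Phi_{k,t}\otimes\id_D$. Proposition~\ref{prop:fid} and
\eqref{eq:fcont} give $f(\omega)\geq1-t'$. By Corollary~\ref{cor:channel}, the output entropy
is at least $H_\alpha^*(k,t')+\MOEa(\Psi)$. The theorem follows from \eqref{eq:onecopy}.
\end{proof}

\section{Isotropic states}\label{sec:iso}

\subsection{The entanglement cost}

The isotropic state with singlet fraction $1-t$ is
\[
  \iota_{k,t}=(1-t)\psi_k^++t\,\frac{I-\psi_k^+}{k^2-1},\qquad0\leq t\leq1 .
\]
Terhal and Vollbrecht~\cite{TV} proved that $t\mapsto E_F(\iota_{k,t})$ is the convex
envelope of $H^*(k,\cdot)$. They proposed the following closed form, which Fei and
Li-Jost~\cite{FL} confirmed in all dimensions:
\begin{equation}\label{eq:TV}
  E_F(\iota_{k,t})=
  \begin{cases}
    \log k-c_kt,&0\leq t\leq(1-2/k)^2,\\
    H^*(k,t),&(1-2/k)^2\leq t\leq1,
  \end{cases}
  \qquad c_k=\frac{k\log(k-1)}{k-2},
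\end{equation}
with $c_2=2$. The entanglement cost is
$E_C(\rho)=\lim_n\frac1nE_F(\rho^{\otimes n})$~\cite{HHT}.

\begin{theorem}[Additivity for isotropic states]\label{thm:isotropic}
Let $\mc H_A,\mc H_B$ be finite-dimensional, and let $\rho$ be a state on
$(\C^k\otimes\C^k)\otimes(\mc H_A\otimes\mc H_B)$ with $\Tr\rho(\psi_k^+\otimes I)=1-t$. Then
\begin{equation}\label{eq:SSA}
  E_F(\rho)\geq E_F(\iota_{k,t})+E_F(\rho_{AB}).
\end{equation}
Consequently, $E_F(\iota_{k,t}\otimes\sigma)=E_F(\iota_{k,t})+E_F(\sigma)$ for every
finite-dimensional bipartite state $\sigma$, and $E_C(\iota_{k,t})$ is given by
\eqref{eq:TV} for all $k\geq2$ and $t\in[0,1]$.
\end{theorem}

\begin{proof}
Let $\rho=\sum_xq_x\proj{\xi_x}$ be an optimal decomposition into unit vectors. Let $1-t_x$
be the singlet fraction of $\xi_x$, and let $\rho_x$ be its marginal on
$\mc H_A\otimes\mc H_B$. Theorem~\ref{thm:key} gives
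\[
  E_F(\rho)\geq\sum_xq_xH^*(k,t_x)+\sum_xq_xE_F(\rho_x).
\]
Since $\sum_xq_xt_x=t$, the first sum is at least the convex envelope of $H^*(k,\cdot)$ at
$t$. The second sum is at least $E_F(\rho_{AB})$ by convexity. This proves \eqref{eq:SSA}.
For a product state the reverse inequality is subadditivity of $E_F$. Induction then gives
$E_F(\iota_{k,t}^{\otimes n})=nE_F(\iota_{k,t})$.
\end{proof}

\subsection{The logarithmic Sobolev constant of the depolarizing semigroup}

Diaconis and Saloff-Coste~\cite{DSC} showed that $c_k$ is the least constant such that
$\mathbb E(g^2\log g^2)\leq c_k\operatorname{Var}g$ for all real functions $g$ on $k$ equally
likely points with $\mathbb Eg^2=1$. Taking $g=\sqrt k\,(a,b,\ldots,b)$ and using
monotonicity for $t>1-1/k$, we get $H^*(k,t)\geq\log k-c_kt$ on $[0,1]$. Hence
\begin{equation}\label{eq:line}
  E_F(\iota_{k,t})\geq\log k-c_kt .
\end{equation}
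Classical logarithmic Sobolev inequalities pass to products automatically, but the argument
does not extend to matrices. For the depolarizing semigroup, exact tensorization was known
for qubits~\cite{MO,BDR}, and bounds independent of the number of factors were known in
higher dimensions~\cite{MSW}.

\begin{corollary}[Exact tensorization]\label{cor:LSI}
Let $k\geq2$ and $n\geq1$. Let $\tr$ be the normalized trace on $M_k^{\otimes n}$, and let
$\mathbb E_i$ apply $A\mapsto(\Tr A)I_k/k$ to the $i$th factor. Every
$X\in M_k^{\otimes n}$ with $\tr|X|^2=1$ satisfies
\[
  \tr\bigl(|X|^2\log|X|^2\bigr)\leq c_k\sum_{i=1}^n\tr|X-\mathbb E_iX|^2 .
\]
The constant $c_k$ is optimal for every $n$.
\end{corollary}

\begin{proof}
Regard $k^{-n/2}X$ as a unit vector in $(\C^k\otimes\C^k)^{\otimes n}$. The projection
$\psi_k^+$ on the $i$th pair acts as $\mathbb E_i$. So this pair has singlet fraction
$1-t_i$, where $t_i=\tr|X-\mathbb E_iX|^2$. Iterating \eqref{eq:SSA} and using
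\eqref{eq:line} gives
\[
  n\log k-\tr\bigl(|X|^2\log|X|^2\bigr)=E(X)\geq\sum_{i=1}^n(\log k-c_kt_i).
\]
Diagonal matrices acting on a single factor show that the constant is optimal.
\end{proof}

\section*{Disclosure of AI usage}
This manuscript, including its proofs, was produced by an AI system. The new proofs use no
numerical computation.

\begin{thebibliography}{99}\small

\bibitem{Audenaert} K. M. R. Audenaert, On a norm compression inequality for $2\times N$
partitioned block matrices, \emph{Linear Algebra Appl.} 428 (2008), 781--795.

\bibitem{BCL} K. Ball, E. A. Carlen and E. H. Lieb, Sharp uniform convexity and smoothness
inequalities for trace norms, \emph{Invent. Math.} 115 (1994), 463--482.

\bibitem{BDR} S. Beigi, N. Datta and C. Rouz\'e, Quantum reverse hypercontractivity: its
tensorization and application to strong converses, \emph{Comm. Math. Phys.} 376 (2020),
753--794.

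\bibitem{BCN12} S. T. Belinschi, B. Collins and I. Nechita, Eigenvectors and eigenvalues in a
random subspace of a tensor product, \emph{Invent. Math.} 190 (2012), 647--697.

\bibitem{BCN16} S. T. Belinschi, B. Collins and I. Nechita, Almost one bit violation for the
additivity of the minimum output entropy, \emph{Comm. Math. Phys.} 341 (2016), 885--909.

\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{Candes} E. J. Cand\`es, The restricted isometry property and its implications for
compressed sensing, \emph{C. R. Math. Acad. Sci. Paris} 346 (2008), 589--592.

\bibitem{CGVTvH} C.-F. Chen, J. Garza-Vargas, J. A. Tropp and R. van Handel, A new approach
to strong convergence, arXiv:2405.16026.

\bibitem{CGVvH} C.-F. Chen, J. Garza-Vargas and R. van Handel, A new approach to strong
convergence II. The classical ensembles, arXiv:2412.00593.

\bibitem{CFN} B. Collins, M. Fukuda and I. Nechita, On the convergence of output sets of
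quantum channels, \emph{J. Operator Theory} 73 (2015), 333--360.

\bibitem{CN} B. Collins and I. Nechita, Random quantum channels I: graphical calculus and the
Bell state phenomenon, \emph{Comm. Math. Phys.} 297 (2010), 345--370.

\bibitem{CY} B. Collins and S.-G. Youn, Additivity violation of the regularized minimum
output entropy, \emph{Doc. Math.} 27 (2022), 1299--1320.

\bibitem{DSC} P. Diaconis and L. Saloff-Coste, Logarithmic Sobolev inequalities for finite
Markov chains, \emph{Ann. Appl. Probab.} 6 (1996), 695--750.

\bibitem{Fang} K. Fang, Holevo nonadditivity: a five-qubit needle in a haystack,
arXiv:2612.21033.

\bibitem{FL} S.-M. Fei and X. Li-Jost, $R$ function related to entanglement of formation,
\emph{Phys. Rev. A} 73 (2006), 024302.

\bibitem{FN} M. Fukuda and I. Nechita, Additivity rates and PPT property for random quantum
channels, \emph{Ann. Math. Blaise Pascal} 22 (2015), 1--72.

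\bibitem{GF} G. Gour and S. Friedland, The minimum entropy output of a quantum channel is
locally additive, \emph{IEEE Trans. Inform. Theory} 59 (2013), 603--614.

\bibitem{Hastings} M. B. Hastings, Superadditivity of communication capacity using entangled
inputs, \emph{Nature Phys.} 5 (2009), 255--257.

\bibitem{HHT} P. Hayden, M. Horodecki and B. M. Terhal, The asymptotic entanglement cost of
preparing a quantum state, \emph{J. Phys. A} 34 (2001), 6891--6898.

\bibitem{HW} P. Hayden and A. Winter, Counterexamples to the maximal $p$-norm
multiplicativity conjecture for all $p>1$, \emph{Comm. Math. Phys.} 284 (2008), 263--280.

\bibitem{King} C. King, Inequalities for trace norms of $2\times2$ block matrices,
\emph{Comm. Math. Phys.} 242 (2003), 531--545.

\bibitem{LW} B. Lovitz and P. Wu, Superadditivity of classical communication over quantum
channels via random and deterministic permutations, arXiv:2608.25961.

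\bibitem{MM} E. Meckes and M. Meckes, Spectral measures of powers of random matrices,
\emph{Electron. Commun. Probab.} 18 (2013), no.~78.

\bibitem{Montanaro} A. Montanaro, Weak multiplicativity for random quantum channels,
\emph{Comm. Math. Phys.} 319 (2013), 535--555.

\bibitem{MO} A. Montanaro and T. J. Osborne, Quantum Boolean functions, \emph{Chicago J.
Theoret. Comput. Sci.} (2010), Article~1.

\bibitem{MSW} A. M\"uller-Hermes, D. Stilck Fran\c{c}a and M. M. Wolf, Entropy production of
doubly stochastic quantum channels, \emph{J. Math. Phys.} 57 (2016), 022203.

\bibitem{RX} \'E. Ricard and Q. Xu, A noncommutative martingale convexity inequality,
\emph{Ann. Probab.} 44 (2016), 867--882.

\bibitem{Shor} P. W. Shor, Equivalence of additivity questions in quantum information theory,
\emph{Comm. Math. Phys.} 246 (2004), 453--472.

\bibitem{SG} L. Shou and A. V. Gorshkov, A constructive violation of additivity of minimum
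output von Neumann entropy, arXiv:2609.23946.

\bibitem{Qubit} \emph{Strong additivity of minimum output von Neumann entropy for all
qubit-input channels}, arXiv:2612.35180.

\bibitem{TV} B. M. Terhal and K. G. H. Vollbrecht, Entanglement of formation for isotropic
states, \emph{Phys. Rev. Lett.} 85 (2000), 2625--2628.

\bibitem{VDN} D. V. Voiculescu, K. J. Dykema and A. Nica, \emph{Free Random Variables}, CRM
Monograph Series 1, American Mathematical Society, 1992.

\bibitem{Wang} J. Wang, Unbounded Holevo additivity gaps in finite dimensions,
arXiv:2609.18222.

\end{thebibliography}
\end{document}
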